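# How Many Novel Classes Can a Known Class Help Discover? Exact Limits for Spectral Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Shi, Liang and Li (2023) showed that known classes can reduce the error on a novel class, even to zero, when features are learned with their NCD Spectral Contrastive Loss (NSCL). This paper determines how much help is possible in total. We measure the drop in their regression residual caused by the supervised term of the loss, and find its exact supremum over all augmentation graphs with $m$ known classes and relative eigengap at least $\delta$. In units of one fully recovered class, the supremum lies between $\frac{m}{2\pi}\log\frac1\delta$ and $\frac{m}{2\pi}\log\frac1\delta+1.4m$. For a given number of novel classes, it is governed by a Jacobi theta function. Thus one known class can recover arbitrarily many novel classes, but only with an exponentially small gap. The proof rests on a sharp inequality for sums of singular values of matrices with low displacement rank.

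## 1. Introduction

Novel Class Discovery (NCD) uses labeled data from known classes to organize unlabeled data from other classes. Sun et al. (2023) gave it a spectral theory. Their loss learns the top eigenvectors of an augmentation graph, and they bound the linear probing error by the residual of regressing each novel class on these eigenvectors. The residual vanishes when the known classes "cover" what the features miss.

This condition is stated for one novel class at a time. It leaves open whether a few known classes can help many novel classes together. We ask:

> ***How many novel classes can be helped by $m$ known classes, and by how much?***

The supervised edges form a matrix of rank at most $m$, which suggests the answer $m$. However, a rank-one change can rotate many eigenvectors at once. The true answer depends on the eigengap, which already appears in the error bound of Sun et al.

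The **main contributions** are:

1. We find the exact limit on the total help, and the total harm, that known classes can provide. We construct graphs that approach it (Theorem 5.2).
2. We evaluate the limit, obtaining the sharp trade-off between the number of classes helped, the gain per class and the gap (Theorem 5.3 and Corollary 5.4).
3. We show that large gains also occur with mild augmentations (Theorem 5.5), and that coverage accounts for at most $m$ classes' worth of them (Proposition 5.6).

## 2. Related Work

**Novel class discovery.** We work in the model of Sun et al. (2023), which builds on the spectral contrastive loss (SCL) of HaoChen et al. (2021). Sun, Shi and Li (2023) compute the effect of labels in a related model, to first order in their weight and for a large gap. Our bound holds for every weight and every gap. Li et al. (2022) separate the effects of labeled images and of their labels experimentally.

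**Low-rank perturbation of eigenspaces.** The bounds of Davis and Kahan (1970) become trivial when the perturbation exceeds the gap. The closest earlier result is that of Beckermann and Townsend (2017). They bound each singular value of a matrix with low displacement rank by a Zolotarev number; see also Beckermann et al. (2021). Combined with our reduction in Appendix A, their theorem already gives an upper bound of order $m\log(1/\delta)$. By their two-sided estimates (Corollary 3.2), the leading constant obtained this way lies between $0.19$ and $0.25$. We maximize each partial sum of singular values exactly, and the true constant is $1/(2\pi)\approx0.159$.

Logarithmic effects of low-rank perturbations are familiar from the orthogonality catastrophe (Anderson, 1967), for which Gebert (2017) gives a determinant formula in rank one. Our geometrically spaced eigenvalues follow Wilson (1975). In a similar spirit, Kapralov et al. (2025) construct Hankel matrices with logarithmically many nearly equal eigenvalues.

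**Energy minimization.** To evaluate the limit, we use the interpolation argument of Cohn and Kumar (2007) for regular polygons, together with the inequality of Welch (1974). The main new step is a duality argument that turns the singular value problem into an energy problem (Lemma A.1).

## 3. Setup

**Data setup.** The finite set of views is $\mathcal X=\mathcal X_l\sqcup\mathcal X_u$, with $N_u=|\mathcal X_u|$. An image $\bar x$ is augmented to the view $x$ with probability $\mathcal T(x|\bar x)$. We count every view of an unlabeled image as part of $\mathcal X_u$. Views of labeled images may fall in either part.

There are $m$ known classes, with image distributions $\mathcal P_{l_i}$. Unlabeled images follow $\mathcal P_u$. Put
$$p_i(x)=\mathbb E_{\bar x\sim\mathcal P_{l_i}}\mathcal T(x|\bar x),\qquad A^u_{xx'}=\mathbb E_{\bar x\sim\mathcal P_u}\mathcal T(x|\bar x)\mathcal T(x'|\bar x).$$
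For weights $\alpha,\beta>0$, the adjacency matrix is $A=\alpha\sum_ip_ip_i^\top+\beta A^u$. Let $D$ be its diagonal degree matrix, assumed invertible. The matrix $\dot A=D^{-1/2}AD^{-1/2}$ has eigenvalues $1=\sigma_1\ge\sigma_2\ge\dots\ge0$.

**Learning goal.** The novel classes partition $\mathcal X_u$. Let $\hat y_c$ be the indicator of class $c$, scaled to unit length. Features $U$ on $\mathcal X_u$ are evaluated by the residual
$$\mathcal R(U,\hat y_c)=\min_\mu\|\hat y_c-U\mu\|^2\in[0,1].$$
For balanced classes, the linear probing error rate of NSCL is at most twice the average residual (Sun et al., 2023, Lemma 5.1).

## 4. A Label-Free Baseline for Novel Class Discovery

Minimizing NSCL with $k$ features is equivalent to minimizing $\|\dot A-FF^\top\|_F^2$ (Sun et al., 2023, Theorem 4.1). Let $V^*$ hold the top $k$ eigenvectors of $\dot A$. Its labeled and unlabeled rows form $L^*$ and $U^*$.

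Only the term $\mathcal L_1$ of NSCL pairs images by label. The other terms see the labeled images through the mixture $\sum_ip_i$. Deleting $\mathcal L_1$ gives, by the same expansion, the objective $\|H-FF^\top\|_F^2$, where
$$\dot A=H+GG^\top,\qquad H=\beta D^{-1/2}A^uD^{-1/2},\qquad G=\sqrt\alpha\,D^{-1/2}[p_1,\dots,p_m].\tag{1}$$
Let $U^0$ be the unlabeled rows of any minimizer with $k$ columns. The **gain** of class $c$ is
$$\Delta_c=\mathcal R(U^0,\hat y_c)-\mathcal R(U^*,\hat y_c)\in[-1,1].$$
If $\sum_ip_i$ is proportional on $\mathcal X_u$ to the distribution of unlabeled views, this baseline is exactly SCL on the unlabeled data.

**Why this baseline?** Labeled images also act as negative pairs, and the gap does not limit that effect. Take $C$ large classes that form one connected component, with nonzero eigenvalues $1,\frac12,\dots,\frac12$. Add $C$ isolated outliers and let $k=C+1$. SCL spends its nonconstant features on the outliers. One heavily weighted known class whose views cover the outliers restores all the classes, with a gap near $\frac12$. It does so with or without $\mathcal L_1$. Our baseline separates this reweighting from the effect of supervision.

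## 5. Theoretical Analysis

### 5.1. Theoretical Setup

**Relative gap.** For $\sigma_k>\sigma_{k+1}$, define
$$\operatorname{gap}(\dot A)=\frac{\sigma_k-\sigma_{k+1}}{\sigma_k(1-\sigma_{k+1})}\in[\sigma_k-\sigma_{k+1},\,1].$$
Our upper bounds assume $\operatorname{gap}(\dot A)\ge\delta$, so they also hold when $\sigma_k-\sigma_{k+1}\ge\delta$. Throughout, $0<\delta<1$ and $1\le m<C$. We write
$$\ell=\operatorname{arcosh}(\delta^{-1/2}),\qquad\lambda=e^{2\ell}\in[1/\delta,\,4/\delta].$$

**The extremal quantity.** The limit is a maximum over $C$ weighted points on an interval.

**Definition 5.1.** $\Phi(m,C,\delta)$ is the largest trace of a $C\times C$ matrix $S\preceq I$ of the form
$$S_{ij}=\langle v_i,v_j\rangle\operatorname{sech}(t_i-t_j),\qquad v_i\in\mathbb R^m,\quad t_i\in[0,\ell].$$

We evaluate it using
$$\Theta(h)=\sum_{j\in\mathbb Z}\operatorname{sech}(jh).$$
This is Jacobi's $\vartheta_3(e^{-h})^2$. It decreases from $\infty$ to $1$ on $(0,\infty)$.

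### 5.2. An Illustrative Example

For small $t>0$, consider two matrices that differ in one entry:
$$B_\pm=\begin{bmatrix}\pm1&t&0\\t&0&t^3\\0&t^3&0\end{bmatrix}.$$
Their eigenvalues are $\pm1,\mp t^2,\pm t^4$, up to factors $1+O(t^2)$. The eigenvectors are within $O(t)$ of the three coordinate axes.

Think of coordinates 1 and 3 as novel classes, coordinate 2 as a nuisance attribute, and zero as the cutoff for being learned. Then $B_-$ learns only the nuisance, while $B_+$ learns both classes.

**Main takeaway.** A rank-one change propagates down a chain of scales. Each further class costs a fixed factor in the gap, and a higher accuracy costs a larger factor.

### 5.3. Main Theory

**Theorem 5.2 (Exact limit).** *In every instance with $m$ known classes and $\operatorname{gap}(\dot A)\ge\delta$, any $C$ of the novel classes satisfy*
$$\Big|\sum_{c=1}^C\Delta_c\Big|\le\Phi(m,C,\delta).$$
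*For every $\eta>0$, there is such an instance in which $C$ novel classes each have $\Delta_c\ge\Phi/C-\eta$. There is another in which they each have $\Delta_c\le-\Phi/C+\eta$. Both examples remain valid with SCL on the unlabeled data as the baseline.*

The upper bound is proved in Appendix A, and the examples are in Appendix C.

**Theorem 5.3 (Value of the limit).** *Let $h=m\ell/(C-m)$. Then*
$$\Phi(m,C,\delta)\le\frac C{\Theta(h)}+4.2\,m\,e^{-h},$$
*and $\Phi(m,C,\delta)\ge C/\Theta(h)$ whenever $m$ divides $C$. Moreover,*
$$\frac m{2\pi}\log\frac1\delta\ \le\ \sup_C\Phi(m,C,\delta)\ \le\ \frac m{2\pi}\log\frac1\delta+1.4\,m.$$

**Interpretation of Theorems 5.2 and 5.3.** Summing over all novel classes gives a lower bound on the residual of NSCL:
$$\sum_c\mathcal R(U^*,\hat y_c)\ \ge\ \sum_c\mathcal R(U^0,\hat y_c)-m\Big(\frac1{2\pi}\log\frac1{\sigma_k-\sigma_{k+1}}+1.4\Big).$$
It holds for every choice of known classes, augmentations, $\alpha$, $\beta$ and $k$. No refinement of the residual bounds of Sun et al. can go below it. Even at a gap of $10^{-6}$, each known class is worth at most $3.6$ novel classes.

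**Corollary 5.4 (Number of classes helped).** *Fix $g\in(0,1)$, and define $h_g$ by $\Theta(h_g)=1/g$. Over instances with $m$ known classes and $\operatorname{gap}(\dot A)\ge\delta$, the largest number of novel classes with gain at least $g$ is*
$$\frac{m\log(1/\delta)}{2h_g}+O_g(m).$$

As $\varepsilon\to0$, we have $h_{1-\varepsilon}=\log(4/\varepsilon)+o(1)$. Theorem 5.3 and the corollary are proved in Appendix B.

The exact examples use nearly uniform augmentations. The next theorem treats the opposite regime, where augmentation usually leaves an image unchanged. It costs one more known class, about $m$ in the total gain, and a polynomial factor in the gap.

**Theorem 5.5 (Mild augmentations).** *For $0<\rho\le1/5$, there is an instance with $m+1$ known classes and $C+1$ balanced novel classes such that:*

1. *every image is augmented to itself with probability at least $1-2\rho$;*
2. *the baseline is exactly SCL on the unlabeled data;*
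3. *$\sigma_k-\sigma_{k+1}\ge\delta\,(\rho/(8C))^3$;*
4. *$\sum_c\Delta_c\ge\Phi(m,C+m,\delta)-m-\rho$.*

Take $m=1$ and $\ell=hC$, with $h$ and $\rho$ fixed. Two known classes then give an average gain of at least $1/\Theta(h)-O(1/C)$, at an absolute gap of at least $e^{-2hC-O(\log C)}$.

**How much does coverage explain?** Let $L^\flat,U^\flat$ be the labeled and unlabeled rows of the remaining eigenvectors of $\dot A$. Let $\mathsf P$ project onto the row space of $L^\flat$. Theorem 5.5 of Sun et al. states that
$$\mathcal R(U^*,\hat y_c)\le\|U^{\flat\top}\hat y_c\|^2-\|\mathsf PU^{\flat\top}\hat y_c\|^2.\tag{2}$$
They call $U^{\flat\top}\hat y_c$ the ignorance space, and attribute the subtracted term to the known classes.

**Proposition 5.6.** *If $\sigma_k>0$, then $\sum_c\|\mathsf PU^{\flat\top}\hat y_c\|^2\le\|L^*\|_F^2\le m$.*

*Proof.* Let $\Pi$ project onto the column space of $U^*$. By (2), the $c$-th term is at most $\hat y_c^\top(\Pi-U^*U^{*\top})\hat y_c$. This matrix is positive semidefinite, with trace at most $k-\|U^*\|_F^2=\|L^*\|_F^2$. The labeled rows of $H$ vanish, so (1) and the eigenvalue equation give $\operatorname{rank}L^*\le m$. Finally, $\|L^*\|\le1$. ∎

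When the total gain is much larger than $m$, most of it therefore comes from a change in the ignorance space itself.

## 6. Conclusion

We determined the largest total effect that supervision by $m$ known classes can have in NSCL. It is linear in $m$ and logarithmic in the inverse gap. Helping many novel classes requires either proportionally many known classes or nearly tied eigenvalues at the cutoff.

**Limitations.** The limit concerns the regression residual, through which the error bounds of Sun et al. are proved. It is not a lower bound on the 0–1 probing error. It also does not restrict the effect of labeled images as negative pairs.

## References

- Anderson, P. W. Infrared catastrophe in Fermi gases with local scattering potentials. *Phys. Rev. Lett.* 18, 1967.
- Beckermann, B., Cortinovis, A., Kressner, D., and Schweitzer, M. Low-rank updates of matrix functions II: Rational Krylov methods. *SIAM J. Numer. Anal.* 59, 2021.
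- Beckermann, B. and Townsend, A. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.* 38, 2017.
- Cohn, H. and Kumar, A. Universally optimal distribution of points on spheres. *J. Amer. Math. Soc.* 20, 2007.
- Davis, C. and Kahan, W. M. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* 7, 1970.
- Gebert, M. On an integral formula for Fredholm determinants related to pairs of spectral projections. arXiv:1705.02796, 2017.
- HaoChen, J. Z., Wei, C., Gaidon, A., and Ma, T. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.
- Kapralov, M., Musco, C., and Sheth, K. Sublinear time low-rank approximation of Hankel matrices. arXiv:2511.21418, 2025.
- Li, R.-C. Relative perturbation theory: II. Eigenspace and singular subspace variations. *SIAM J. Matrix Anal. Appl.* 20, 1998.
- Li, Z., et al. A closer look at novel class discovery from the labeled set. arXiv:2209.09120, 2022.
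- Moore, B. C. Principal component analysis in linear systems. *IEEE Trans. Automat. Control* 26, 1981.
- Sun, Y., Shi, Z., and Li, Y. A graph-theoretic framework for understanding open-world semi-supervised learning. *NeurIPS*, 2023.
- Sun, Y., Shi, Z., Liang, Y., and Li, Y. When and how does known class help discover unknown ones? Provable understanding through spectral analysis. *ICML*, 2023. Cited as Sun et al.
- Welch, L. R. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inform. Theory* 20, 1974.
- Whittaker, E. T. and Watson, G. N. *A Course of Modern Analysis*, 4th ed., 1927.
- Wilson, K. G. The renormalization group: Critical phenomena and the Kondo problem. *Rev. Mod. Phys.* 47, 1975.

# Appendix

## A. Proof of the Upper Bound in Theorem 5.2

### A.1. A Sharp Inequality for Low Displacement Rank

Call a pair $(M,S)$ of symmetric $C\times C$ matrices **admissible** if $I\preceq M\preceq\lambda I$, $S\preceq I$, and $MS+SM$ is positive semidefinite of rank at most $m$. In a basis where $M=\operatorname{diag}(e^{2t_i})$,
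$$(MS+SM)_{ij}=2e^{t_i+t_j}\cosh(t_i-t_j)\,S_{ij}.$$
Hence $\Phi$ is the largest value of $\operatorname{tr}S$ over admissible pairs. Call an admissible pair **saturated** if $\dim\ker(I-S)=m$.

**Lemma A.1.** *Let $I\preceq M\preceq\lambda I$ and $S_0\preceq I$. Suppose the quadratic form of $MS_0+S_0M$ vanishes on a subspace $\mathcal N$ of dimension $C-m$. Then there is a saturated pair $(M,S)$ with $\operatorname{tr}S\ge\operatorname{tr}S_0$.*

*Proof.* Let the columns of $O$ be an orthonormal basis of $\mathcal N$. Consider the following semidefinite program and its dual:
$$\max\{\operatorname{tr}S':\ S'\preceq I,\ \ O^\top(MS'+S'M)O\preceq0\},$$
$$\min\{\operatorname{tr}Y:\ Y=I-MZ-ZM\succeq0,\ \ Z=OZ'O^\top,\ \ Z'\succeq0\}.$$
Both are strictly feasible: take $S'=-I$, and take $Z'$ to be a small positive multiple of $I$. So there are optimal solutions with $\operatorname{tr}Y=\operatorname{tr}S'\ge\operatorname{tr}S_0$ and $(I-S')Y=0$.

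If $S'z=z\ne0$, then $z^\top(MS'+S'M)z=2z^\top Mz>0$, so $z\notin\mathcal N$. Therefore
$$\operatorname{rank}Y\le\dim\ker(I-S')\le m.$$
Now set $S=I-2M^{1/2}ZM^{1/2}$. Then
$$S\preceq I,\qquad MS+SM=2M^{1/2}YM^{1/2},\qquad\operatorname{tr}S=\operatorname{tr}Y.$$
So $(M,S)$ is admissible. The kernel of $I-S$ has dimension $\dim\ker Z\ge m$. The form $MS+SM$ is positive definite on this kernel, so the dimension is at most $m$. ∎

In particular, $\Phi$ is attained by a saturated pair. Write $s_i(X)$ for the $i$-th largest singular value of $X$.

**Theorem A.2.** *Let $M_1,M_2$ be symmetric with spectra in $[1,\lambda]$. If $X$ is real and $\operatorname{rank}(M_1X+XM_2)\le m$, then*
$$\sum_{i\le C}s_i(X)\le\Phi(m,C,\delta)\,\|X\|.$$
*The constant is best possible.*

*Proof.* Assume $\|X\|=1$. If necessary, pad $X$ with zeros and $M_1,M_2$ with identities so that both dimensions are at least $C$. We compress as in balanced truncation (Moore, 1981).

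Let $O_1,O_2$ hold the top $C$ left and right singular vectors, and let $S_0=\operatorname{diag}(s_1,\dots,s_C)$. With $M_j'=O_j^\top M_jO_j$, the matrix
$$E=O_1^\top(M_1X+XM_2)O_2=M_1'S_0+S_0M_2'$$
has rank at most $m$. For $M=(M_1'+M_2')/2$, we have $MS_0+S_0M=(E+E^\top)/2$. This form vanishes on $\ker E$, so Lemma A.1 gives $\operatorname{tr}S_0\le\Phi$.

Equality holds for $X=S$ and $M_1=M_2=M$, where $(M,S)$ is an optimal saturated pair. ∎

### A.2. From Gains to Singular Values

Let $\mathcal F\subset\mathbb R^{\mathcal X}$ be the column space of $V^*$, and let $\mathcal B$ be that of the baseline minimizer. Then $\mathcal B\subset\operatorname{ran}H\subset\mathbb R^{\mathcal X_u}$ and $\dim\mathcal B\le k$. Let $P,P_0,\Pi$ project onto $\mathcal F$, $\mathcal B$ and the column space of $U^*$, respectively. Then
$$\Delta_c=\hat y_c^\top(\Pi-P_0)\hat y_c.$$

We use two standard facts about principal angles. For orthogonal projections $P_1,P_2$, the positive eigenvalues of $P_1-P_2$ are the nonzero singular values of $(I-P_2)P_1$. If $\operatorname{rank}P_2\le\operatorname{rank}P_1$, then $s_i((I-P_1)P_2)\le s_i((I-P_2)P_1)$.

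*Gains.* Write $v\in\mathcal F$ as $v_l+v_u$. Since $v_l\perp\mathcal B$,
$$\|(I-P_0)v\|^2=\|(I-P_0)v_u\|^2+\|v_l\|^2.$$
So a nonzero $v_u$ makes no larger an angle with $\mathcal B$ than $v$ does. The max–min principle gives $s_i((I-P_0)\Pi)\le s_i((I-P_0)P)$.

*Losses.* For $z\in\mathcal B$ and $v\in\mathcal F$, we have $\|z-v_u\|\le\|z-v\|$. Hence
$$s_i((I-\Pi)P_0)\le s_i((I-P)P_0)\le s_i((I-P_0)P).$$

Let $W$ be an orthonormal eigenbasis of $H$ on $\mathcal B^\perp$, and put $X=W^\top V^*$. The $\hat y_c$ are orthonormal, so Ky Fan's maximum principle gives
$$\Big|\sum_{c\le C}\Delta_c\Big|\le\sum_{i\le C}s_i(X).\tag{3}$$

Choose $0<a<b<1$ with $\sigma_{k+1}\le a$, $b\le\sigma_k$ and $\frac{b-a}{b(1-a)}=\delta$. Write $\dot AV^*=V^*\Sigma$ and $HW=W\Sigma_0$. The spectrum of $\Sigma$ lies in $[b,1]$. Since $0\preceq H\preceq\dot A$, that of $\Sigma_0$ lies in $[0,a]$. By (1),
$$X\Sigma-\Sigma_0X=W^\top GG^\top V^*,$$
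which has rank at most $m$.

The quadruples $(0,a,b,1)$ and $(-\lambda,-1,1,\lambda)$ have the same cross ratio, because $\delta=4\lambda/(1+\lambda)^2$. So a Möbius map $\varphi(x)=(c_1x+c_2)/(c_3x+c_4)$ sends $[0,a]$ onto $[-\lambda,-1]$ and $[b,1]$ onto $[1,\lambda]$. We have
$$X\varphi(\Sigma)-\varphi(\Sigma_0)X=(c_1c_4-c_2c_3)(c_3\Sigma_0+c_4I)^{-1}(X\Sigma-\Sigma_0X)(c_3\Sigma+c_4I)^{-1}.$$
Theorem A.2 applies with $M_1=-\varphi(\Sigma_0)$ and $M_2=\varphi(\Sigma)$. Since $\|X\|\le1$, the right side of (3) is at most $\Phi$. ∎

## B. Proofs of Theorem 5.3 and Corollary 5.4

Write $K=\operatorname{sech}$. By Poisson summation, its periodization is
$$K_\Lambda(t)=\sum_{j\in\mathbb Z}K(t+j\Lambda)=\frac\pi\Lambda\sum_{j\in\mathbb Z}\operatorname{sech}\Big(\frac{\pi^2j}\Lambda\Big)\cos\frac{2\pi jt}\Lambda.\tag{4}$$
In particular, $h\Theta(h)\ge\pi$, and $h\Theta(h)\to\pi$ as $h\to0$.

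### B.1. Lower Bounds

Let $C=nm$, so that $\ell=(n-1)h$. Take
$$S=\Theta(h)^{-1}\big[K((i-j)h)\big]_{i,j=1}^n\otimes I_m.$$
Its entries are nonnegative and its row sums are at most $1$, so $S\preceq I$. Thus $\Phi\ge C/\Theta(h)$. As $n\to\infty$,
$$\frac C{\Theta(h)}=\frac{m(\ell+h)}{h\Theta(h)}\to\frac{m\ell}\pi\ge\frac m{2\pi}\log\frac1\delta.$$

### B.2. Reduction to a Periodic Energy

Take an optimal $S$ in Definition 5.1, and write $v_i=\|v_i\|u_i$ with unit vectors $u_i$. For weights $\omega_i\ge0$ and an even function $f$, put
$$\mathcal I_f(\omega)=\sum_{i,j}\omega_i\omega_j\langle u_i,u_j\rangle^2f(t_i-t_j).$$
Let $\Gamma$ be the Gram matrix of the $v_i$. At $\omega_i=\|v_i\|^2$, we have $\mathcal I_K=\operatorname{tr}(S\Gamma)\le\operatorname{tr}\Gamma=\Phi$. So the maximum of $2\sum_i\omega_i-\mathcal I_K(\omega)$ over $\omega\ge0$ is at least $\Phi$. It is attained, because $\mathcal I_K\ge\sum_i\omega_i^2$.

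Fix a maximizer, and let $\Omega=\sum_i\omega_i$. Stationarity gives
$$\sum_j\omega_j\langle u_i,u_j\rangle^2K(t_i-t_j)=1\quad\text{whenever }\omega_i>0.\tag{5}$$
Hence $\mathcal I_K=\Omega\ge\Phi\ge m$, where the last inequality uses the feasible matrix $\operatorname{diag}(I_m,0)$.

If $f$ is a cosine series with nonnegative coefficients and constant term $f_0$, then
$$\mathcal I_f\ge f_0\,\Omega^2/m.\tag{6}$$
Indeed, $\cos\xi t$ contributes $\|\sum_j\omega_je^{\mathrm i\xi t_j}u_ju_j^\top\|_F^2\ge0$. At $\xi=0$, this $m\times m$ matrix has trace $\Omega$, so its squared norm is at least $\Omega^2/m$.

**Lemma B.1.** *Let $\Lambda>\ell$ and $0<\Psi\le m\Lambda/\pi$. If $\mathcal I_{K_\Lambda}\ge\Omega^2/\Psi$, then $\Omega\le\Psi+4.2\,m\,e^{\ell-\Lambda}$.*

*Proof.* Let $a_i=e^{-t_i}\in(0,1]$ and $Y_0=\sum_i\omega_ia_iu_iu_i^\top$. Since $K(t_i-t_j)=2a_ia_j/(a_i^2+a_j^2)$,
$$a_ia_j\le\tfrac12(a_i+a_j)K(t_i-t_j).$$
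Together with (5), this gives
$$\|Y_0\|_F^2\le\sum_i\omega_ia_i=\operatorname{tr}Y_0\le\sqrt m\,\|Y_0\|_F.$$
So $\|Y_0\|_F^2\le m$. By reflection, the same holds for $Y_1=\sum_i\omega_ie^{t_i-\ell}u_iu_i^\top$.

The bound $K(t)\le2e^{-t}$ gives
$$K_\Lambda(t)-K(t)\le\frac{2e^{-\Lambda}(e^t+e^{-t})}{1-e^{-\Lambda}}.$$
Therefore
$$\frac{\Omega^2}\Psi\le\mathcal I_K+\frac{4e^{\ell-\Lambda}}{1-e^{-\Lambda}}\operatorname{tr}(Y_0Y_1)\le\Omega+\frac{4me^{\ell-\Lambda}}{1-e^{-\Lambda}}.$$
We may assume $\Omega\ge\Psi$. As $\Omega\ge m$, we then have $\Psi/\Omega\le\min(1,\Lambda/\pi)$. Multiply by $\Psi/\Omega$ and use
$$\frac{\min(1,\Lambda/\pi)}{1-e^{-\Lambda}}\le\frac1{1-e^{-\pi}}<1.05.\qquad∎$$

By (4) and (6), the lemma always applies with $\Psi=m\Lambda/\pi$. The choice $\Lambda=\ell+2.6$ gives $\Phi\le m(\ell/\pi+1.15)$. Since $\ell\le\frac12\log(4/\delta)$, this is at most $\frac m{2\pi}\log\frac1\delta+1.4m$.

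### B.3. The Theta Function Bound

The next lemma is the construction of Cohn and Kumar (2007), specialized to our kernel.

**Lemma B.2.** *There is a cosine polynomial $\phi\le K_{Ch}$, with period $Ch$ and nonnegative coefficients, whose constant term $\phi_0$ satisfies*
$$K_{Ch}(0)-\phi(0)=\Theta(h)-C\phi_0.$$

*Proof.* Up to a positive factor, (4) is the Fourier series of Jacobi's function dn. Its product formula (Whittaker and Watson, 1927, Chapters 21–22) gives $K_{Ch}(t)=F(\cos\frac{2\pi t}{Ch})$, where
$$F(x)=F(0)\prod_{j\ge1}\frac{b_j+x}{b_j-x},\qquad b_j=\cosh\frac{(2j-1)\pi^2}{Ch}>1.$$
Each factor and all its derivatives are nonnegative on $[-1,1]$. The same holds for $F$, so all its divided differences there are nonnegative.

List the numbers $\cos(2\pi j/C)$, $1\le j<C$, with multiplicity, as $x_1\le\dots\le x_{C-1}$. Each occurs twice, except that $-1$ occurs at most once. The Hermite interpolant at these nodes is
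$$f(x)=\sum_{r=0}^{C-2}F[x_1,\dots,x_{r+1}]\prod_{i\le r}(x-x_i).$$
The remainder $F[x_1,\dots,x_{C-1},x]\prod_i(x-x_i)$ is nonnegative on $[-1,1]$. So $\phi(t)=f(\cos\frac{2\pi t}{Ch})$ satisfies $\phi\le K_{Ch}$.

For $x=(z+z^{-1})/2$, the product $\prod_{i\le r}(x-x_i)$ equals $(2z)^{-r}$ times a product of two monic polynomials. The roots of each form a run of $n<C$ consecutive $C$-th roots of unity, symmetric about $-1$. By the $q$-binomial theorem, such a polynomial has coefficients
$$\prod_{i=1}^j\frac{\sin((n-i+1)\pi/C)}{\sin(i\pi/C)}>0,\qquad0\le j\le n.$$
Thus $\phi$ has nonnegative cosine coefficients.

Its degree is less than $C$, so $\sum_{j=0}^{C-1}\phi(jh)=C\phi_0$. Also, $\sum_{j=0}^{C-1}K_{Ch}(jh)=\Theta(h)$. These sums agree term by term except at $j=0$. ∎

Set $\Lambda=Ch/m=\ell+h$ and $\bar\phi(t)=\sum_{j=0}^{m-1}\phi(t+j\Lambda)$. This function has nonnegative cosine coefficients and constant term $m\phi_0$. The difference $K_\Lambda-\bar\phi$ is nonnegative. At $0$, it is at least $\Theta(h)-C\phi_0\ge0$. By (6) and $\sum_i\omega_i^2\ge\Omega^2/C$,
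$$\mathcal I_{K_\Lambda}\ge\phi_0\Omega^2+(\Theta(h)-C\phi_0)\sum_i\omega_i^2\ge\frac{\Theta(h)}C\,\Omega^2.$$
Lemma B.1 applies with $\Psi=C/\Theta(h)\le m\Lambda/\pi$. This completes the proof of Theorem 5.3. ∎

### B.4. Proof of Corollary 5.4

Suppose $C>m$ classes each gain at least $g$. Theorems 5.2 and 5.3 give $C(g-1/\Theta(h))\le4.2m$.

The function $1/\Theta$ is strictly increasing and has positive derivative at $h_g$. So there is $c_g>0$ with $g-1/\Theta(h)\ge c_g(h_g-h)$ for all $h\le h_g$. It follows, for every $h$, that $(C-m)(h_g-h)\le4.2m/c_g$. Since $(C-m)h=m\ell$, we get $C\le m\ell/h_g+O_g(m)$.

Conversely, if $\ell>h_g$, take $C=m\lceil\ell/h_g\rceil$. Then $h>h_g$, so $\Phi/C>g$, and Theorem 5.2 supplies the instance. If $\ell\le h_g$, the lower bound is absorbed by $O_g(m)$. Finally, $\ell=\frac12\log(1/\delta)+O(1)$. ∎

## C. Construction of the Extremal Graphs

### C.1. From a Saturated Pair to a Perturbation

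Let $(M,S)$ be saturated of size $d$. Put
$$S_\pm=\Big(\frac{I\pm S}2\Big)^{1/2},\qquad\mathcal S=\operatorname{ran}S_-,\qquad\mathcal V=\mathbb R^d\oplus\mathcal S.$$
Then $\dim\mathcal V=2d-m$.

**Lemma C.1.** *There are symmetric operators $B_\pm$ on $\mathcal V$ such that:*

1. *$B_+-B_-$ is positive semidefinite of rank at most $m$;*
2. *both spectra lie in $[-\lambda,-1]\cup[1,\lambda]$;*
3. *the positive eigenspace of $B_+$ is the range of $\binom{S_+}{S_-}$, and the negative eigenspace of $B_-$ is the range of $\binom{S_+}{-S_-}$.*

*Proof.* Define
$$B_\pm=\begin{bmatrix}\pm\frac12S_+^{-1}(MS+SM)S_+^{-1}&S_+^{-1}MS_-\\S_-MS_+^{-1}&0\end{bmatrix}.$$
Item 1 is immediate. The matrices $\binom{S_+}{\pm S_-}$ have orthonormal columns, and multiplication gives
$$B_\pm\binom{S_+}{\pm S_-}=\pm\binom{S_+}{\pm S_-}M.$$
So $B_+$ has $d$ eigenvalues in $[1,\lambda]$, and $B_-$ has $d$ eigenvalues in $[-\lambda,-1]$. By interlacing, $B_+$ has at least $d-m$ eigenvalues that are at most $-1$. This accounts for its whole spectrum, so $B_+\preceq\lambda I$.

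Conjugation by $\operatorname{diag}(I,-I)$ turns $B_+$ into $-B_-$. Hence $B_+\succeq B_-\succeq-\lambda I$, and items 2 and 3 follow. ∎

Below, $e$ is the unit constant vector on $\mathcal X_u$. Unlabeled images are uniform on $\mathcal X_u$ and are augmented by a symmetric stochastic matrix $T$. We take $\beta=N_u$, so $\beta A^u=T^2$. Known class $i$ consists of one image $x_i\in\mathcal X_l$, with augmentation distribution $p_i$.

### C.2. Sharpness in Theorem 5.2

**The matrices.** Take an optimal saturated pair of size $C$. After an orthogonal change of basis, every diagonal entry of $S$ equals $\Phi/C$.

Fix $\tau\in(0,1)$. Extend $B_\pm$ to $\mathbb R^{2C}$ by letting both equal $-\tau I$ on $\mathcal V^\perp$. The top $C$ eigenvectors of $B_+$ span the range of $\binom{S_+}{S_-}$. Those of $B_-$ span the orthogonal complement of the range of $\binom{S_+}{-S_-}$. Both eigenspaces are separated by a gap, and their projections satisfy
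$$P_+-P_-=\operatorname{diag}(S,-S).\tag{7}$$

Let $\psi(x)=(\lambda+\tau x)/(\lambda-\tau x)$ and $E_\pm=\psi(B_\pm)\succ0$. Since $\psi$ is increasing, the top eigenspaces are unchanged. The difference
$$E_+-E_-=2\lambda\big[(\lambda I-\tau B_+)^{-1}-(\lambda I-\tau B_-)^{-1}\big]$$
is positive semidefinite of rank at most $m$. Write it as $\sum_{i=1}^mz_iz_i^\top$.

**The graph.** Let $\mathcal X_u=[C+n]\times[C+1]$. The view $(i,j)$ has class $i$ if $i\le C$, and belongs to a background class otherwise. The coordinate $j$ is a nuisance attribute.

Let $Q_1$ be the symmetric orthonormalization of the vectors $(I-ee^\top)\hat y_c$, for $c\le C$. Let $Q_2$ be an orthonormal basis of the mean-zero functions of $j$. Then $Q=[Q_1,Q_2]$ has orthonormal columns, all orthogonal to $e$.

Fix $\kappa>0$ so small that every $e+\kappa Qz_i$ is nonnegative. For small $\epsilon>0$, set $\alpha=\epsilon N_u/\kappa^2$ and
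$$T=ee^\top+\sqrt\epsilon\,QE_-^{1/2}Q^\top,\qquad p_i=\epsilon^2\mathbf 1_{x_i}+\frac{1-\epsilon^2}{\sqrt{N_u}}(e+\kappa Qz_i).$$
These are valid augmentation probabilities.

**The features.** Let $\epsilon\to0$ with everything else fixed. The degrees on $\mathcal X_u$ are $1+O(\epsilon)$, and the $i$-th column of $G$ is $\sqrt\epsilon(e/\kappa+Qz_i)+O(\epsilon)$. So $H$ and $\dot A$ both equal $ee^\top+O(\epsilon)$. Their compressions to $e^\perp$ are
$$\epsilon QE_-Q^\top+o(\epsilon)\qquad\text{and}\qquad\epsilon QE_+Q^\top+o(\epsilon).$$
In either matrix, a rotation of size $O(\epsilon)$ aligns the top eigenvector with $e$, and changes the compression by $O(\epsilon^2)$.

With $k=C+1$, the top projections therefore converge to $ee^\top+QP_-Q^\top$ for $H$, and to $ee^\top+QP_+Q^\top$ for $\dot A$. The first limit is also the top projection of $T^2$, which is the matrix that SCL factorizes. The second is supported on $\mathcal X_u$, so the projection onto the columns of $U^*$ has the same limit. By (7),
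$$\Delta_c\to\hat y_c^\top Q_1SQ_1^\top\hat y_c.$$
The right side tends to $S_{cc}=\Phi/C$ as $n\to\infty$. Exchanging $Q_1$ and $Q_2$ reverses its sign.

**The gap.** As $\epsilon\to0$, the relative gap tends to a limit of at least $1-\psi(-\tau)/\psi(1)$. As $\tau\to1$, this bound tends to
$$1-\Big(\frac{\lambda-1}{\lambda+1}\Big)^2=\delta.$$
To obtain a gap of at least $\delta$, run the construction with a slightly larger $\delta'$. The loss in $\Phi$ tends to zero as $\delta'\downarrow\delta$: in Definition 5.1, shrink the $t_i$ and rescale $S$. ∎

### C.3. Proof of Theorem 5.5

**The unlabeled data.** Take an optimal saturated pair of size $d=C+m$, so that $\dim\mathcal S=C$. Let $\mathcal X_u=[C+1]\times[d+1]$, where the first coordinate is the class. Then $N_u\le4C^2$.

Let $Q:\mathcal V\to\mathbb R^{\mathcal X_u}$ be an isometry that sends $\mathcal S$ onto the mean-zero functions of the class, and $\mathbb R^d$ onto the mean-zero functions of the second coordinate. Put $\Pi_\times=I-ee^\top-QQ^\top$ and $\epsilon=\rho^3/(16mN_u)$. Let $T$ be the positive square root of
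$$T^2=(1-2\rho)I+2\rho\,ee^\top+\frac\epsilon\lambda\Big(QB_+Q^\top-\frac12\Pi_\times\Big).$$
Then $Te=e$, and $T$ is within $\epsilon$ in operator norm of
$$\sqrt{1-2\rho}\,I+(1-\sqrt{1-2\rho})\,ee^\top.$$
Since $\epsilon\le\rho/N_u$, the entries of $T$ are nonnegative and its diagonal entries are at least $1-2\rho$.

**The known classes.** Put
$$\theta=\frac{1-2\rho}{1+\rho}\ge\frac12,\qquad\mu=1-\rho-\theta\in[\rho,2\rho].$$
Choose $Z=[z_0,\dots,z_m]$ with $\sum_iz_i=0$ and
$$ZZ^\top=\frac{\mu\epsilon}{\rho^2\theta\lambda}(B_+-B_-).$$
This is possible because the right side is positive semidefinite of rank at most $m$. We have $\|Z\|^2\le8\epsilon/\rho=\rho^2/(2mN_u)$. Hence the vectors
$$p_i=(1-\rho)\mathbf 1_{x_i}+\frac\rho{\sqrt{N_u}}\big(e+\sqrt{m+1}\,Qz_i\big)$$
are probability vectors. This proves item 1.

Take $\alpha=N_u/(m+1)$. Every degree on $\mathcal X_u$ is then $1+\rho$, so $H=T^2/(1+\rho)$ there. This proves item 2.

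**The spectrum.** The columns of $G$ are
$$\sqrt{1-\rho}\,\mathbf 1_{x_i}+\frac\rho{\sqrt{1+\rho}}\Big(\frac e{\sqrt{m+1}}+Qz_i\Big).$$
So $\dot A$ splits into three blocks.

- On the span of $e$ and $\sum_i\mathbf 1_{x_i}$, its eigenvalues are $1$ and $\theta+\rho/(1+\rho)$.
- On the range of $\Pi_\times$, its only eigenvalue is below $\theta$.
- The remaining block acts on the mean-zero functions on $\mathcal X_l$ together with $Q\mathcal V$.

With $\chi=\rho\sqrt{(1-\rho)/(1+\rho)}$, the third block of $\dot A-\theta I$ is
$$\begin{bmatrix}\mu I&\chi Z^\top\\\chi Z&\dfrac{\epsilon B_+/\lambda+\rho^2ZZ^\top}{1+\rho}\end{bmatrix}=R^\top\Gamma R,$$
where
$$\Gamma=\begin{bmatrix}\mu I&0\\0&\dfrac{\epsilon B_-}{\lambda(1+\rho)}\end{bmatrix},\qquad R=\begin{bmatrix}I&\chi Z^\top/\mu\\0&I\end{bmatrix}.$$
Since $\chi\le\mu$, we have $\|R^{\pm1}-I\|_F^2\le\rho^2/(2N_u)$.

By the law of inertia, this block has $m+C$ positive eigenvalues. Bounding its inverse shows that each is at least $\epsilon/(\lambda(1+\rho)^3)\ge\epsilon/(2\lambda)$. Take $k=m+C+2$. Then
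$$\sigma_k-\sigma_{k+1}\ge\frac\epsilon{2\lambda}\ge\frac{\rho^3\delta}{512\,C^3},$$
which is item 3.

**The gain.** We compare $\Gamma$ and $R^\top\Gamma R$ by an argument from relative perturbation theory (Li, 1998). If $\Gamma u=\gamma u$ and $R^\top\Gamma Ru'=\gamma'u'$, then
$$(\gamma'-\gamma)\,u^\top u'=\gamma\,u^\top(R-I)u'-\gamma'\,u^\top(R^{-\top}-I)u'.$$
When $\gamma$ and $\gamma'$ have opposite signs, this gives
$$(u^\top u')^2\le(u^\top(R-I)u')^2+(u^\top(R^{-\top}-I)u')^2.$$
Sum over such pairs from two orthonormal eigenbases. It follows that the two positive spectral projections differ by at most $\rho/\sqrt{N_u}$ in Frobenius norm.

The class indicators span $\mathbb Re\oplus Q\mathcal S$, and $e$ lies in the top eigenspaces of both $H$ and $\dot A$. It remains to compare the two projections on $Q\mathcal S$.

The baseline selects $e$, the $d$ positive directions of $B_+$, and one vector in the range of $\Pi_\times$. Its projection, compressed to $\mathcal S$, is $S_-^2$.

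The positive projection of $\Gamma$, compressed to $\mathcal S$, is $I-S_-^2$. Replacing it by $V^*V^{*\top}$ changes the trace on $\mathcal S$ by at most $\rho\sqrt{C/N_u}\le\rho$.

Finally, deleting the labeled rows cannot increase a residual, so $\mathcal R(U^*,\hat y_c)\le1-\|V^{*\top}\hat y_c\|^2$. Therefore
$$\sum_c\Delta_c\ge\operatorname{tr}\big((I-2S_-^2)|_{\mathcal S}\big)-\rho=\operatorname{tr}(S|_{\mathcal S})-\rho=\Phi(m,C+m,\delta)-m-\rho.\qquad∎$$
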